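\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lip}{\mathrm{Lip}}

\title{How Depth Pays for Itself:\\ The Complexity of Smooth Functions in Accordion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accordion networks are compositions of shallow networks. Their generalization is controlled by a complexity $R$, built from $F_1$-norms and Lipschitz constants, which charges for every layer. We ask whether depth can nevertheless lower the complexity of a function that has no compositional structure, and we find that it does so in two ways. For $1\le\nu<(d+2)/2$, a single shallow network needs $R\approx\epsilon^{1-(d+3)/(2\nu)}$ to approximate $\nu$-smooth functions of $d$ variables within $\epsilon$. We prove that at large constant depth and bottleneck dimension the $3$ becomes exactly $2$. When the depth is free and $\nu\ge(d+4)/6$, it becomes exactly $(d+2\nu)/(d+1)$, and the optimal networks are polynomially deep. The lower bounds come from a covering number estimate with sharp exponents in both complexity and depth. We deduce faster rates for learning compositions with $R$-regularization, together with lower bounds that match them as the input dimension grows.
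\end{abstract}

\section{Introduction}

A network with more parameters than data points can still generalize if a suitable measure of the size of its weights is small. To turn such a guarantee into a rate, one must know how small the measure can be made for a given target. For shallow ReLU networks the natural measure is the $F_1$-norm \cite{bach}, and the answer is known: approximating $\nu$-smooth functions of $d$ variables within $\epsilon$ requires a norm of order $\epsilon^{1-(d+3)/(2\nu)}$ when $\nu<(d+3)/2$ \cite{yangzhou,siegelxu}.

Jacot, Choi and Wen \cite{jcw} extended this theory to compositions $f_L\circ\dots\circ f_1$ of shallow networks, which they call Accordion Networks (AccNets). Their generalization bound depends on
\begin{equation}\label{eq:R}
R(\theta)=\sum_{\ell=1}^L\sqrt{d_\ell+d_{\ell-1}}\;\|f_\ell\|_{F_1}\prod_{k\ne\ell}\lip(f_k).
\end{equation}
To learn a composition of smooth functions, they assign one shallow network to each factor and fill the remaining depth with identity maps. Their rates therefore inherit the ratio $(d+3)/\nu$, whereas sparse networks achieve $d/\nu$ \cite{sh}. They suggest that the $+3$ may come from the proof. It is still present in the follow-up \cite{jacot25}.

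In this picture, any depth beyond that of the target is a pure cost, since $R$ is at least $L\prod_\ell\lip(f_\ell)$. We ask whether that is correct. \emph{How deep is the network of least complexity that approximates a single, generic smooth function, and what is its complexity?}

Norm-constrained approximation by deep networks has been studied for products of layer norms \cite{jiao,yangzhou,huang}, where a second hidden layer was recently shown to beat the shallow exponent \cite{depthsep}. Deep variation spaces are studied in \cite{nakhleh}. These results do not transfer to $R$, which adds the norms of the layers instead of multiplying them and which pays for the intermediate dimensions. Very deep networks are also known to save parameters \cite{yarotsky}. That gain relies on bit extraction, for which the product of the Lipschitz constants is exponentially large.

\subsection{Contribution}

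Let $1\le\nu<(d+2)/2$. Write the least complexity needed for accuracy $\epsilon$ as $\epsilon^{1-(d+c)/(2\nu)}$, up to an arbitrarily small power of $\epsilon$, when the intermediate dimensions are bounded by a large constant. We prove the last two rows of the following table, each with matching upper and lower bounds.

\begin{center}
\begin{tabular}{lcc}
\toprule
Depth & $c$ & Complexity for $d=\nu=1$\\
\midrule
One shallow network (known) & $3$ & $\epsilon^{-1}$\\
Large constant & $2$ & $\epsilon^{-1/2}$\\
Free, if $\nu\ge(d+4)/6$ & $(d+2\nu)/(d+1)$ & $\epsilon^{-1/4}$\\
\bottomrule
\end{tabular}
\end{center}

Between these two rows the complexity decreases like $L^{-1/d}$, until the depth is of the same order as the complexity itself. The condition in the last row always holds for $d\le2$. When it fails, we prove $(d+2\nu)/(d+1)\le c\le4/3$ and leave the exact value open.

The lower bounds follow from a new covering number estimate. The metric entropy bound $(R/\epsilon)^2$ of \cite{jcw} improves to $L^{2/(d+2)}(R/\epsilon)^{2d/(d+2)}$, up to a logarithm.

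The same exponents govern learning. Take a Lipschitz function of one unknown coordinate in high dimension. The test error of $R$-regularized AccNets is about $N^{-2/3}$ at large constant depth and about $N^{-4/5}$ at free depth, and no choice of the regularization strength does substantially better. The guarantee of \cite{jcw} for this task is $N^{-1/3}$.

\section{Accordion Networks and their Complexity}

Let $\sigma(t)=\max\{t,0\}$. We allow infinite widths, and call $f:\R^n\to\R^{n'}$ \emph{shallow} if
\[
f(z)=\int a\,\sigma(v\cdot z+b)\,d\mu(a,v,b)\quad\text{for all }z\in\R^n,
\qquad \int|a|\sqrt{|v|^2+b^2}\,d\mu<\infty .
\]
The infimum of the last integral over such representations is $\|f\|_{F_1}$. The infimum of $\int|a||v|\,d\mu$ is denoted by $[f]$. Lipschitz constants are Euclidean and global, so that
\[
\lip(f)\le[f]\le\|f\|_{F_1}.
\]
The seminorm $[\,\cdot\,]$ vanishes on constants. It satisfies $[f\circ T]\le\lip(T)[f]$ for affine $T$, and it is at most $2n$ for the identity of $\R^n$.

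An AccNet $\theta$ of depth $L$ is a list of shallow maps $f_\ell:\R^{d_{\ell-1}}\to\R^{d_\ell}$ with $d_L=1$. It computes $f_\theta=f_{L:1}=f_L\circ\dots\circ f_1$, and its complexity is \eqref{eq:R}. We write $R_0(\theta)\le R(\theta)$ for the same expression with $[f_\ell]$ in place of $\|f_\ell\|_{F_1}$. Our lower bounds hold for $R_0$ and our upper bounds for $R$. The \emph{total dimension} of the network is $S(\theta)=d_1+\dots+d_L$.

Let $\mathcal H^\nu$ be the unit ball of the H\"older space $C^\nu(\R^d)$, restricted to $[0,1]^d$. For integer $\nu$ this means that the derivatives of order $\nu-1$ are Lipschitz. Throughout, $\nu\ge1$ and
\[
\beta=\frac{d+2}{2\nu}-1 .
\]

\subsection{Learning Setup}

We use the noiseless regression setting of \cite{jcw}. The inputs $x_1,\dots,x_N$ are i.i.d.\ from a distribution $\pi$ on $[0,1]^{d_{in}}$, and
\[
\mathcal L(f)=\|f-f^*\|_{L_2(\pi)}^2,\qquad
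\tilde{\mathcal L}_N(f)=\frac1N\sum_{i=1}^N\big(f(x_i)-f^*(x_i)\big)^2 .
\]
The prediction $\bar f_\theta$ is $f_\theta$ clipped to $[-1,1]$. A \emph{near-minimizer} over a class of AccNets is a network for which $\tilde{\mathcal L}_N(\bar f_\theta)+\lambda R(\theta)$ is at most twice its infimum over the class. This includes all global minimizers.

\section{Covering Numbers at Every Depth}

Let $\mathcal F(R,S)$ be the set of predictions $\bar f_\theta$ on $[0,1]^d$ with $R_0(\theta)\le R$ and $S(\theta)\le S$. All depths and dimensions are allowed, and $S$ may be infinite. Let $\mathcal N_2(\mathcal F,\epsilon)$ be the largest $L_2(\pi)$ covering number of $\mathcal F$ over all distributions $\pi$ on the cube.

\begin{thm}\label{thm:cover}
For $S\ge1$ and $0<\epsilon\le\min\{1,R\}$,
\[
\log\mathcal N_2(\mathcal F(R,S),\epsilon)\le C_d\,
\min\Big\{S^{\frac2{d+2}}\Big(\frac R\epsilon\Big)^{\frac{2d}{d+2}},\ \Big(\frac R\epsilon\Big)^2\Big\}\log\frac{2+R}\epsilon .
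\]
\end{thm}

The proof builds on an argument of \cite{jcw}: if the neurons of each layer are sampled independently, the errors of different layers add in squares. We combine this with a control variate, in the spirit of \cite{makovoz,svrg}. We record the trajectories of a grid of inputs through the network, and use the sampled neurons only to follow the displacement from the nearest grid point. The Lipschitz constants keep this displacement small in every layer, so the variance is small too.

Comparing with the entropy of $\mathcal H^\nu$ gives a lower bound for every architecture.

\begin{thm}\label{thm:lower}
Let $\beta>0$. There are $c,C>0$ such that for every small $\epsilon$ there is an $h\in\mathcal H^\nu$, with values in $[0,1]$, with the following property. Every AccNet with $\|\bar f_\theta-h\|_{L_2([0,1]^d)}\le\epsilon$ satisfies
\[
R_0(\theta)\,S(\theta)^{1/d}\ge\frac{c\,\epsilon^{-\beta}}{\log^{3/2}(1/\epsilon)}
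\qquad\text{and}\qquad
\sum_{\ell=1}^L\sqrt{d_\ell}\le C R_0(\theta).
\]
\end{thm}

If the dimensions are at most $D$, then $S\le DL$ and $S\le C\sqrt D R_0$. Up to logarithms and constants depending on $D$, we obtain
\begin{equation}\label{eq:twobounds}
R_0\gtrsim\epsilon^{-\beta}L^{-1/d}\qquad\text{and}\qquad R_0\gtrsim\epsilon^{-\beta d/(d+1)} .
\end{equation}
With unrestricted dimensions we still have $S\le C^2R_0^2$, and hence $R_0\gtrsim\epsilon^{-\beta d/(d+2)}$. So below smoothness $(d+2)/2$ the complexity grows polynomially, whatever the shape of the network.

\section{Lowering the Complexity with Depth}

The factor $L^{-1/d}$ in \eqref{eq:twobounds} appears because the proof pays for the grid again in each layer. One might expect this to be wasteful, but networks can really gain this factor.

\subsection{A Single Smooth Function}

\begin{thm}\label{thm:upper}
For all $d$, $\nu\ge1$ and $\delta>0$ there are $C,D$ with the following property. Let $h\in\mathcal H^\nu$, $0<\epsilon<1$ and $1\le K\le\epsilon^{-d/(3\nu)}$. Then there is an AccNet of depth at most $CK$ and dimensions at most $D$ such that
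\[
\|f_\theta-h\|_{L_\infty([0,1]^d)}\le\epsilon,
\qquad
R(\theta)\le C\epsilon^{-\delta}\big(K+\epsilon^{-\beta}K^{-1/d}\big).
\]
\end{thm}

Approximating $h$ amounts to storing $n=\eta^{-d}$ numbers of size $\epsilon$ on a grid of spacing $\eta=\epsilon^{1/\nu}$. A shallow network does this at cost
\[
\epsilon\sqrt n\cdot\eta^{-1}\cdot(\Delta/\eta)^{1/2},
\]
where $\Delta$ is the diameter of the grid. The last two factors account for the $+3$, and the construction treats them separately.

\textbf{Folding:} A constant number of layers folds the grid into a small box in higher dimension, without bringing its points closer together. This makes $\Delta/\eta$ negligible and turns the $3$ into a $2$. The folds are the iterated triangle waves of \cite{telgarsky}. They are cheap for $R$ because each of them is $1$-Lipschitz.

\textbf{Spreading a table over the layers:} Group the grid points into cells of $K$ points, and expand the table in a Walsh basis on each cell. Each of the $K$ coefficients depends only on the cell. One layer can therefore look it up on a grid whose spacing is $K^{1/d}$ times larger. The coefficients are added to a running sum whose sign is flipped, depending on the input, between the additions. The same algebra is used for uniformly controlled rotations in quantum circuits \cite{mottonen}, and we equalize the coefficients with random signs as in \cite{ailon}. The main difficulty is to control the product of the Lipschitz constants over polynomially many layers. This is possible because a sign flip stretches distances only to second order (Lemma \ref{lem:gate}).

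Let $R^*(\epsilon;L,D)$ be the supremum over $h\in\mathcal H^\nu$ of the infimum of $R(\theta)$ over AccNets of depth at most $L$ and dimensions at most $D$ with $\|\bar f_\theta-h\|_{L_2}\le\epsilon$.

\begin{cor}\label{cor:exact}
Let $1\le\nu<(d+2)/2$ and $\delta>0$, and fix $D$ and $L_0$ large enough. For $L_0\le L\le\infty$ put $K=\min\{L,\epsilon^{-\beta d/(d+1)}\}$. For all small $\epsilon$,
\[
\epsilon^{-\beta+\delta}K^{-1/d}\ \le\ R^*(\epsilon;L,D)\ \le\ \epsilon^{-\beta-\delta}K^{-1/d},
\]
where the upper bound assumes $K\le\epsilon^{-d/(3\nu)}$. This assumption holds for every $L$ if $\nu\ge(d+4)/6$.
\end{cor}

Taking $L$ constant or infinite gives the table in the introduction. The corollary shows that near-optimal networks at free depth must have about $\epsilon^{-\beta d/(d+1)}$ layers. It also shows that Theorem \ref{thm:cover} is sharp: lowering either exponent in its first term would improve Theorem \ref{thm:lower} and contradict Theorem \ref{thm:upper}.

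\begin{rem}
The constant-depth result also holds, with $L_2$ error, for the bounded Lipschitz functions in $W^{\nu,2}$ considered in \cite{jcw}. See the end of Appendix \ref{app:upper}.
\end{rem}

\subsection{Learning Compositions}

Let $f^*=f^*_{L^*}\circ\dots\circ f^*_1$, where $f_\ell^*:[0,1]^{d^*_{\ell-1}}\to[0,1]^{d^*_\ell}$ has coordinates in $C^{\nu_\ell}$ with $\nu_\ell\ge1$, and $d_0^*=d_{in}$, $d^*_{L^*}=1$. We consider two classes of models, each with its own ratio $r$.
\begin{itemize}
\item \emph{Fixed depth:} AccNets of depth at most $L$ and dimensions at most $D$. Here
\[
r=\max\Big\{2,\ \max_\ell\frac{d^*_{\ell-1}+2}{\nu_\ell}\Big\}.
\]
\item \emph{Free depth:} AccNets of any depth and dimensions at most $D$. Here we assume $\nu_\ell\ge(d^*_{\ell-1}+4)/6$ for all $\ell$, and
\[
r=\max\Big\{2,\ \max_\ell\frac1{\nu_\ell}\Big(d^*_{\ell-1}+\frac{d^*_{\ell-1}+2\nu_\ell}{d^*_{\ell-1}+1}\Big)\Big\}.
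\]
\end{itemize}

\begin{thm}\label{thm:learn}
Let $\delta>0$ and fix $L,D$ large enough. For either class and all large $N$:

(1) There is a $\lambda>0$ such that for every $\pi$, with probability at least $1-1/N$, every near-minimizer satisfies
\[
\mathcal L(\bar f_{\hat\theta})\le N^{-\frac2r+\delta}.
\]

(2) Consider targets $f^*(x)=h(x_1,\dots,x_d)$ with $h\in\mathcal H^\nu$ and $\nu<(d+2)/2$, so that $r>2$ is determined by $d$ and $\nu$. Let $\pi$ be uniform and $d_{in}\ge\max\{d,2r\}$. There is an $h$, depending on $N$, such that with probability at least $1/2$, every near-minimizer for every $\lambda>0$ satisfies
\[
\mathcal L(\bar f_{\hat\theta})\ge N^{-\frac2r\left(1+\frac6{d_{in}}\right)-\delta}.
\]
\end{thm}

\textbf{Comparison with the previous rate:} The rate in \cite{jcw} is $N^{-2/(2+\tilde r)}$, where $\tilde r$ is the fixed-depth ratio with $3$ in place of $2$. The change from $2+\tilde r$ to $\tilde r$ only uses the absence of noise, through \cite{sst}. The new ingredients are the change from $\tilde r$ to $r$ and the lower bound.

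\textbf{Is the $+3$ an artifact?} Only in part. If the relevant coordinates in (2) were known, local interpolation would achieve $N^{-2\nu/d}$ up to logarithms. Since $r>(d+1)/\nu$ for both classes, $R$-regularization misses this rate in high input dimension, however $\lambda$ is tuned.

\textbf{Impact of depth:} For $d=\nu=1$ the two ratios are $3$ and $5/2$. When $d_{in}>30$ and $\delta$ is small, the upper bound at free depth lies polynomially below the lower bound at any large fixed depth. So unbounded depth reduces the sample complexity even for a function of a single coordinate.

\textbf{Limitations:} For $d\ge3$ and $\nu<(d+4)/6$ we do not determine the exponent at free depth. Taking $K=\epsilon^{-d/(3\nu)}$ in Theorem \ref{thm:upper} gives $c\le4/3$, while Theorem \ref{thm:lower} gives $c\ge(d+2\nu)/(d+1)$. Our bounds also do not match if the intermediate dimensions grow polynomially. The constants grow quickly with $d$ and $1/\delta$. Finally, the results concern near-minimizers of the regularized loss, and we make no claim that gradient descent finds them.

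\section{Conclusion}

Although the complexity of an AccNet charges for every layer, the networks that minimize it can be much deeper than their target. Constant depth removes one of the three extra dimensions in the shallow exponent. Further depth gains a factor $L^{1/d}$, and for $\nu\ge(d+4)/6$ this continues until the cost of the layers themselves takes over. Both gains are optimal, and they determine the rates of $R$-regularized learning in high input dimension.

\newpage
\appendix

The proofs are arranged in four parts:
\begin{enumerate}
\item Appendix \ref{app:lower} proves Theorems \ref{thm:cover} and \ref{thm:lower}.
\item Appendix \ref{app:table} shows how to store a table in a deep network.
\item Appendix \ref{app:upper} proves Theorem \ref{thm:upper} and Corollary \ref{cor:exact}.
\item Appendix \ref{app:learn} proves Theorem \ref{thm:learn}.
\end{enumerate}

\section{Covering Numbers and the Lower Bound}\label{app:lower}

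\begin{proof}[Proof of Theorem \ref{thm:cover}]
Constants depend only on $d$. Fix $\pi$ and put
\[
M=R/\epsilon\ge1,\qquad S'=\min\{S,M^2\},\qquad k=\big\lceil(M^2/S')^{1/(d+2)}\big\rceil .
\]
Split the cube into $k^d$ cells of diameter $H=\sqrt d/k$, and pick a point $x_c$ in each cell $c$. It suffices to describe each $\bar f_\theta\in\mathcal F(R,S)$ within $\epsilon$ using
\begin{equation}\label{eq:bits}
C\big(H^2M^2+S'k^d\big)\log\frac{2+R}\epsilon
\end{equation}
bits, since $H^2M^2+S'k^d\le C(S')^{2/(d+2)}M^{2d/(d+2)}$.

Let $\rho=\prod_\ell\lip(f_\ell)$, and note that $\rho\le R$. If $\rho H\le\epsilon/2$, we record the values $\bar f_\theta(x_c)$ to accuracy $\epsilon/2$ and are done. From now on we assume $\omega:=\epsilon/(2\rho)<H$.

(1) \emph{Normalization.} Put
\[
A_\ell=\frac{[f_\ell]}{\lip(f_\ell)}\ge1,\qquad D_\ell=d_\ell+d_{\ell-1},\qquad A=\sum_\ell A_\ell\sqrt{D_\ell}\le\frac R\rho .
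\]
Then
\begin{equation}\label{eq:A}
A/\omega\le2M,\qquad L\le A\le2HM,\qquad \sum_\ell D_\ell\le A^2,\qquad\sum_\ell d_\ell\le4dS' .
\end{equation}
Let $z_0(x)=x$ and $z_\ell(x)=(f_{\ell:1}(x)-f_{\ell:1}(0))/\prod_{i\le\ell}\lip(f_i)$. Then $z_\ell=g_\ell\circ z_{\ell-1}$, where $g_\ell$ is a translated and rescaled copy of $f_\ell$ with $\lip(g_\ell)=1$ and $[g_\ell]=A_\ell$. Each $z_\ell(x)$ lies in the centered ball $\mathcal B$ of radius $\sqrt d$ of its space, and $f_\theta=f_\theta(0)+\rho z_L$.

Take a representation of $g_\ell$ with $\int|a||v|\,d\mu\le2A_\ell$ and normalize it. This gives a random neuron $(a,v,b)$ with $|a|\le1$ and $|v|=1$ such that
\[
g_\ell(z)-g_\ell(y)=2A_\ell\,\E\big[a\big(\sigma(v\cdot z+b)-\sigma(v\cdot y+b)\big)\big],\qquad y,z\in\mathcal B .
\]
Clipping $b$ to $[-\sqrt d,\sqrt d]$ does not change these differences, so we assume $|b|\le\sqrt d$.

(2) \emph{Sampling.} Independently for each layer, draw
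\[
m_\ell=\Big\lceil\frac{64H^2AA_\ell}{\omega^2\sqrt{D_\ell}}\Big\rceil
\]
i.i.d.\ neurons, and let $\hat g_\ell$ be $2A_\ell$ times their average. With $\kappa_\ell=4A_\ell^2/m_\ell$, we have by \eqref{eq:A}
\begin{equation}\label{eq:m}
\sum_\ell\kappa_\ell\le\frac{\omega^2}{16H^2},\qquad\sum_\ell m_\ell D_\ell\le CH^2M^2 .
\end{equation}
Let $y_{\ell,c}=z_\ell(x_c)$. Round the vectors $y_{\ell,c}$ for $\ell\ge1$, and all sampled $a,v,b$, to fixed $\tau$-nets of their ranges. Here $\tau=c_0M^{-2}$ for a small constant $c_0$. Denote the rounded objects by $y'_{\ell,c}$ and $\hat g'_\ell$, with $y'_{0,c}=x_c$. For $x$ in cell $c$, define $\tilde z_0(x)=x$ and
\[
\tilde z_\ell(x)=\Pi\Big(y'_{\ell,c}+\hat g'_\ell(\tilde z_{\ell-1}(x))-\hat g'_\ell(y'_{\ell-1,c})\Big),
\]
where $\Pi$ is the projection onto $\mathcal B$.

(3) \emph{Error.} Removing the primes changes the argument of $\Pi$ by at most $CA\tau$. By \eqref{eq:A}, this is at most $\omega/(2L)$ if $c_0$ is small. Condition on the samples of the earlier layers. The unprimed argument then has mean $g_\ell(\tilde z_{\ell-1}(x))$ and total variance at most $\kappa_\ell|\tilde z_{\ell-1}(x)-y_{\ell-1,c}|^2$.

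Fix $x$ and let $e_\ell^2=\E|\tilde z_\ell(x)-z_\ell(x)|^2$. The maps $g_\ell$ and $\Pi$ are $1$-Lipschitz, $\Pi$ fixes $z_\ell(x)$, and $|z_{\ell-1}(x)-y_{\ell-1,c}|\le H$. Therefore
\[
e_\ell\le\sqrt{e_{\ell-1}^2+\kappa_\ell(H+e_{\ell-1})^2}+\frac\omega{2L}.
\]
Using $\sqrt{(s+t)^2+u^2}\le\sqrt{s^2+u^2}+t$ for $t\ge0$, together with \eqref{eq:m}, we obtain by induction
\[
e_\ell\le2H\sqrt{\kappa_1+\dots+\kappa_\ell}+\frac{\ell\omega}{2L}\le\omega\le H .
\]
Integrating $e_L^2$ over $x$ shows that some realization satisfies $\rho\|\tilde z_L-z_L\|_{L_2(\pi)}\le\epsilon/2$.

(4) \emph{Counting.} The function $\tilde z_L$ is determined by the integers $L,d_\ell,m_\ell\le CM^2$ and by the rounded vectors. These vectors have total dimension
\[
\sum_\ell m_\ell(D_\ell+1)+k^d\sum_\ell d_\ell\le C(H^2M^2+S'k^d),
\]
and each dimension costs $\log_2(CM^2)$ bits. Finally we record $\rho\in[0,R]$ to accuracy $\epsilon/(4\sqrt d)$ and $f_\theta(0)$ to accuracy $\epsilon/4$. We may assume $|f_\theta(0)|\le1+\sqrt dR$, since otherwise $\bar f_\theta$ is one of the constants $\pm1$. Clipping does not increase the error, and the total number of bits is at most \eqref{eq:bits}.
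\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a nonzero smooth $\phi\ge0$ supported in $(0,1)^d$. For a small constant $c_1$ and any integer $k\ge1$, the functions
\[
c_1\Big(x_1+k^{-\nu}\sum_{j\in\{0,\dots,k-1\}^d}s_j\,\phi(kx-j)\Big),\qquad s_j\in\{0,1\},
\]
lie in $\mathcal H^\nu$ and take values in $[0,1]$. Choose $k\asymp\epsilon^{-1/\nu}$ with a small implied constant. By the Varshamov--Gilbert bound, there are $\exp(c_2\epsilon^{-d/\nu})$ of these functions at mutual $L_2$ distance more than $4\epsilon$.

For small $\epsilon$, any $\epsilon$-approximation of one of them stays a fixed $L_2$ distance away from the constants. Its network therefore has $\rho=\prod_\ell\lip(f_\ell)\ge c_3$. Since $R_0\ge\rho\sum_\ell\sqrt{d_\ell}$, the second claim follows, and also $R_0\ge c_3$.

Let $X=c\,\epsilon^{-\beta}\log^{-3/2}(1/\epsilon)$ with $c\le1$. Suppose that each function of the packing has an $\epsilon$-approximation with $R_0S^{1/d}\le X$. These approximations are more than $2\epsilon$ apart. They lie in the union of the classes $\mathcal F(XS^{-1/d},S)$ over the integers $1\le S\le(X/c_3)^d$. Theorem \ref{thm:cover} gives
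\[
c_2\epsilon^{-d/\nu}\le C\log\frac1\epsilon+C\Big(\frac X\epsilon\Big)^{\frac{2d}{d+2}}\log\frac1\epsilon
\le C\log\frac1\epsilon+Cc^{2/3}\epsilon^{-d/\nu},
\]
where we used $2d/(d+2)\ge2/3$. This is false when $c$ and $\epsilon$ are small.
\end{proof}

\section{Storing a Table in a Deep Network}\label{app:table}

A \emph{chain} is a composable list of shallow maps $g_1,\dots,g_n$. We call $n$ its length, and define
\[
\text{stretch}=\prod_i\max\{1,\lip(g_i)\},\qquad\text{weight}=\sum_i(1+[g_i]).
\]
When chains are concatenated, stretches multiply and weights add. We refer to the coordinates of the intermediate spaces as \emph{registers}. Carrying a bounded number of extra registers unchanged preserves the stretch and multiplies the weight by at most a constant. Copying, deleting and adding registers are linear maps, hence shallow. We use only a bounded number of such linear steps.

\begin{lem}\label{lem:chain}
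Suppose that a chain of length $n$ and dimensions at most $D$ computes a scalar function $g$, and let $c>0$. Then an AccNet of depth $n+1$ and dimensions at most $D$ computes $cg$ with $R\le C_D\,c\cdot\mathrm{stretch}\cdot\mathrm{weight}$.
\end{lem}

\begin{proof}
Use the layers $t\cdot\mathrm{id}$, then $tg_i(\cdot/t)$ for $i<n$, and finally $cg_n(\cdot/t)$. The map $tg_i(\cdot/t)$ has the same Lipschitz constant as $g_i$. It is obtained by multiplying all biases by $t$, so its $F_1$-norm is at most $1+[g_i]$ for small $t$. In each term of \eqref{eq:R}, the first layer contributes a factor $t$ and the last layer a factor $c/t$.
\end{proof}

The next lemma is a form of the Radon transform bounds of \cite{ongie,mao}. We include the proof because we need a global representation and the dependence on the radius.

\begin{lem}\label{lem:radon}
If $\Psi\in C^{n+2}(\R^n)$ is supported in a ball of radius $r\ge1$, then $\Psi$ is shallow and $[\Psi]\le C_n\sqrt r\,\|\Psi\|_{W^{n+2,2}}$.

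Consequently, let $y_i\in\R^n$ be $\eta$-separated points in a set of diameter at most $\Delta$, with $\Delta\ge\eta$. For any values $u_i$ there is a shallow $U$ with $U(y_i)=u_i$ and
\begin{equation}\label{eq:lookup}
[U]\le C_n\,\eta^{-1}(\Delta/\eta)^{1/2}\|u\|_{\ell_2},\qquad\lip(U)\le C_n\,\eta^{-1}\|u\|_{\ell_\infty}.
\end{equation}
\end{lem}

\begin{proof}
Center the ball at the origin, and first let $n$ be odd. The Radon transform $\mathcal R\Psi(v,b)=\int_{v\cdot z=b}\Psi$ vanishes for $|b|>r$. For $\Psi\in C_c^{n+1}$, the inversion formula and two integrations by parts give
\[
\Psi(z)=c_n\int_{\mathbb S^{n-1}}\partial_b^{n-1}\mathcal R\Psi(v,v\cdot z)\,dv
=c_n\int_{\mathbb S^{n-1}}\int_{-r}^r\partial_b^{n+1}\mathcal R\Psi(v,b)\,\sigma(v\cdot z-b)\,db\,dv .
\]
By Cauchy--Schwarz and the Fourier slice theorem,
\[
[\Psi]^2\le Cr\|\partial_b^{n+1}\mathcal R\Psi\|_{L_2}^2=C'r\int|\xi|^{n+3}|\hat\Psi(\xi)|^2d\xi .
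\]
For even $n$, apply this to $\Psi(z)\phi(t)$ on $\R^{n+1}$, where $\phi$ is a smooth bump with $\phi(0)=1$, and then set $t=0$.

For the second claim, let $\phi$ be a smooth bump on $\R^n$, supported in the open ball of radius $1/2$, with $\phi(0)=1$. The terms of $\Psi(z)=\sum_iu_i\phi(z-y_i/\eta)$ have disjoint supports. Apply the first claim to $\Psi$ and take $U=\Psi(\cdot/\eta)$.
\end{proof}

We next multiply one register by a function of another. The important feature is that the excess Lipschitz constant is quadratic in $\omega/\eta$.

\begin{lem}\label{lem:gate}
Let $Q\ge1$ and $0<\omega\le C_0\eta$. Let $u:\R\to[-1,1]$ be supported in an interval of length $C_0Q$, with $\|u\|_{C^4}\le C_0$. There is a shallow $G:\R^2\to\R^2$ with
\[
G(y,w)=(y,\,u(y/\eta)\,w)\ \text{ for }|w|\le\omega,\qquad[G]\le CQ,\qquad\lip(G)\le1+C\omega^2/\eta^2,
\]
where $C$ depends only on $C_0$.
\end{lem}

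\begin{proof}
Fix $\chi\in C_c^\infty(\R)$ with $|\chi'|\le1$ and $\chi(t)=t$ on $[-1,1]$. Let $G(y,w)=(y,\psi(y,w))$ with
\[
\psi(y,w)=\omega\,u(y/\eta)\,\chi(w/\omega).
\]
Lemma \ref{lem:radon} gives $[u\otimes\chi]\le CQ$. Hence $[\psi]\le\omega\max\{\eta^{-1},\omega^{-1}\}[u\otimes\chi]\le CQ$.

A nonnegative function $F$ on $\R$ with $|F''|\le C_0$ satisfies $F'^2\le2C_0F$, by Taylor's formula. Applying this to $1\pm u$ gives
\[
u'^2\le2C_0(1-|u|)\le2C_0(1-u^2).
\]
So with $\kappa=C\omega^2/\eta^2$, for every tangent vector $(\dot y,\dot w)$,
\[
|\psi_y\dot y+\psi_w\dot w|\le\sqrt{1-u^2}\,\sqrt\kappa\,|\dot y|+|u||\dot w|\le\sqrt{\kappa\dot y^2+\dot w^2}.
\]
It follows that $\lip(G)^2\le1+\kappa$.
\end{proof}

\begin{prop}\label{prop:table}
Fix integers $p'\ge1$ and $p\ge0$; constants may depend on them. Let $Q\ge2$ be a power of two and $I$ a set of $Q$ consecutive integers. Let $T:I^{p'}\times I^p\to[-t,t]$, and suppose that the spacings $H,\eta_1,\dots,\eta_p$ satisfy
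\begin{equation}\label{eq:small}
Qt\le HQ^{-p/2},\qquad Qt\le\eta_iQ^{-i/2}\quad(1\le i\le p).
\end{equation}
Then there is a chain that maps $(Hk,\eta_1l_1,\dots,\eta_pl_p)$ to $T(k,l)$ for all $(k,l)$. Its dimensions and stretch are $O(1)$, its length is $O(Q^p)$, and its weight is
\[
O\Big(Q^{p+1}+\frac{Qt}H\,Q^{(p+p')/2}\Big).
\]
\end{prop}

\begin{proof}
For $p=0$ this follows from \eqref{eq:lookup}. Let $p\ge1$.

(1) \emph{An expansion with small coefficients.} Let $W$ be a $Q\times Q$ Hadamard matrix indexed by $I$, and let $\xi_i(l)$, for $i\le p$ and $l\in I$, be independent random signs. For $m\in I^p$ put
\[
W_m(l)=\prod_{i=1}^p\xi_i(l_i)W(m_i,l_i),\qquad u_m(k)=Q^{-p}\sum_{l\in I^p}T(k,l)W_m(l).
\]
The $W_m$ are orthogonal and take the values $\pm1$, so $T(k,l)=\sum_mu_m(k)W_m(l)$.

Each $u_m(k)$ is a polynomial of degree $p$ in the signs, with second moment at most $t^2Q^{-p}$. Bonami's inequality states that such a polynomial $Z$ satisfies $\|Z\|_{L_s}\le(s-1)^{p/2}\|Z\|_{L_2}$ for $s\ge2$. Take $s=2(p+p')$ and sum the $s$-th moments over the $Q^{p+p'}$ pairs $(m,k)$. This shows that we can fix the signs so that
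\begin{equation}\label{eq:flat}
\max_{m,k}|u_m(k)|\le C\,t\,Q^{1/2-p/2}.
\end{equation}

(2) \emph{The partial sums are small.} Order $I^p$ lexicographically, with $m_1$ the most significant digit. Consider the sum of $u_m(k)W_m(l)$ over all $m$ with a given prefix $(m_1,\dots,m_i)$. By orthogonality, it is a signed average of $T(k,\cdot)$ over the first $i$ coordinates, so it is at most $t$ in absolute value. Every initial segment of $I^p$ is a disjoint union of at most $pQ$ such sets. Therefore
\[
w_m:=W_m(l)\sum_{m'\le m}u_{m'}(k)W_{m'}(l)\qquad\text{satisfies}\qquad|w_m|\le\omega:=pQt .
\]

(3) \emph{The chain.} If $m^+$ is the successor of $m$, then
\[
w_{m^+}=W_m(l)W_{m^+}(l)\,w_m+u_{m^+}(k).
\]
For the first index $w_m=u_m(k)$, and for the last index $T(k,l)=W_m(l)w_m$. We run this recursion in one extra register $w$, initially zero, and keep the input registers.

An addition is one layer $(y,w)\mapsto(y,w+U_m(y))$, where $U_m(Hk)=u_m(k)$. By \eqref{eq:lookup} and \eqref{eq:flat},
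\[
\lip(U_m)\le C\frac tHQ^{1/2-p/2},\qquad[U_m]\le C\frac{Qt}HQ^{(p'-p)/2}.
\]
There are $Q^p$ additions, each with Lipschitz constant at most $1+\lip(U_m)$.

The sign $W_m(l)W_{m^+}(l)$ is a product of one function of $l_i$ for each digit $i$ at which $m$ and $m^+$ differ. We extend each factor from $I$ to $\R$ by disjoint smooth bumps and apply it with Lemma \ref{lem:gate}. This is allowed because $\omega\le p\eta_i$. Digit $i$ changes $Q^i-1$ times. Including the final multiplication, there are $Q^i$ layers that use the spacing $\eta_i$, each of weight $O(Q)$.

Summing over the layers gives the stated length and weight. The logarithm of the stretch is at most
\[
C\frac tHQ^{1/2+p/2}+C\sum_{i=1}^pQ^i\,\frac{Q^2t^2}{\eta_i^2},
\]
which is $O(1)$ by \eqref{eq:small}.
\end{proof}

\section{Approximation of Smooth Functions}\label{app:upper}

Fix $J\ge1$. In this section constants may depend on $d,\nu,J$, but not on the base $q$.

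\begin{prop}\label{prop:approx}
Let $q\ge2$ be an integer and $0\le\alpha\le1/3$. For a small constant $c$, put
\[
\zeta=\big(\alpha(d/2-1)_++1-\nu\big)_+,\qquad\gamma=c\,q^{-2-\nu-J\zeta}.
\]
For every $h\in\mathcal H^\nu$ there is a chain that computes $\gamma h_J$ on $[0,1]^d$, where $\|h_J-h\|_\infty\le Cq^{-J\nu}$. Its dimensions and stretch are $O(1)$, its length is $O(q^{\alpha dJ})$, and its weight is
\[
O\Big(q^{1+\alpha dJ}+\gamma q^{2+\nu}\big(1+q^{J(\beta\nu-\alpha)}\big)\Big).
\]
\end{prop}

\begin{proof}
(1) \emph{Splines.} Let $s=\lceil\nu\rceil+2$, and let $B$ be the centered cardinal B-spline of order $2s$. It is even, of class $C^4$, positive on $(-s,s)$ and zero elsewhere, and its integer translates sum to one. We also write $B$ for its tensor product on $\R^d$.

We use three standard facts about the spaces $V_j=\{\sum_{k\in\Z^d}c_kB(q^jx-k)\}$; see \cite{devore}. They are nested. The coefficients satisfy $\|c\|_{\ell_\infty}\le C\|\sum_kc_kB(q^j\cdot-k)\|_\infty$. The quasi-interpolants $h_j\in V_j$ of $h$ satisfy $\|h-h_j\|_\infty\le Cq^{-j\nu}$. Setting $h_0=0$, we get for $1\le j\le J$
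\[
h_j-h_{j-1}=\sum_kc_{j,k}B(q^jx-k),\qquad|c_{j,k}|\le Cq^{-(j-1)\nu}.
\]
Inserting a partition of unity at each coarser scale gives
\[
h_J(x)=\sum_{j=1}^J\ \sum_{k_1,\dots,k_j\in\Z^d}c_{j,k_j}\prod_{i=1}^jB(q^ix-k_i).
\]
Group the terms according to $j$ and to the residues $\kappa_i\in\{0,\dots,4s-1\}^d$ of the $k_i$ modulo $4s$. There are $O(1)$ groups. We compute them one after another, carrying $x$ and the running total, so it suffices to treat one group.

Within a group, at most one tuple $(k_1(x),\dots,k_j(x))$ contributes at each $x$. The sum of the group is
\begin{equation}\label{eq:group}
c_{j,k_j(x)}\prod_{i=1}^j\prod_{e=1}^db_{i,e}(x),\qquad b_{i,e}(x)=\sum_{k\equiv\kappa_{i,e}\ (4s)}B(q^ix_e-k),
\end{equation}
understood as zero when one of the masks $b_{i,e}$ vanishes.

(2) \emph{Folding.} Let $\Lambda_i(u)=\mathrm{dist}(u,4sq^{-i}\Z)$. Since $\Lambda_i$ is even and its period divides that of $\Lambda_{i-1}$, we have $\Lambda_i=\Lambda_i\circ\Lambda_{i-1}$. On any interval of length $4sq^{1-i}$, the function $\Lambda_i$ agrees with a $1$-Lipschitz shallow map of seminorm $O(q)$. So for any shift $u_0$, a chain of length $i$, stretch $1$ and weight $O(q)$ computes $\Lambda_i(u-u_0)$ for $u\in[0,1]$.

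For all $i\le j$ and $e\le d$ we compute
\[
y_{i,e}=\Lambda_i\big(x_e-q^{-i}\kappa_{i,e}\big),\qquad
r_{i,e}=\Lambda_i\big(x_e-q^{-i}(\kappa_{i,e}-s)\big)-sq^{-i}.
\]
Because $B$ is even, $b_{i,e}(x)=B(q^iy_{i,e})$ for every $x$. If no mask vanishes, then $q^ix_e-k_{i,e}(x)+s\in(0,2s)$, and so $r_i=x-q^{-i}k_i(x)$. With $r_0=x$ and $k_0=0$, one linear step then produces
\[
r_{i-1}-r_i=q^{-i}n_i,\qquad n_i:=k_i-qk_{i-1}\in\Z^d,\qquad\|n_i\|_\infty<s(q+1).
\]
Let $Q\asymp q$ be the least power of two with $Q\ge4sq$. The coordinates of the digits $n_i$ lie in a fixed set $I$ of $Q$ consecutive integers. The digits determine $k_j=\sum_iq^{j-i}n_i$.

(3) \emph{The table.} We apply Proposition \ref{prop:table} to $T(n_1,\dots,n_j)=\gamma c_{j,k_j}$, with $t=C\gamma q^{-(j-1)\nu}$. Let $a=\lfloor\alpha j\rfloor<j$. The coordinates of $n_1,\dots,n_{j-a}$ form the first argument, so $p'=d(j-a)$. We scale their registers down to the common spacing $H=q^{a-j}$. The other $p=da$ coordinates form the second argument, listed from the finest scale to the coarsest. Their spacings are $\eta_i=q^{-j-1+\lceil i/d\rceil}$.

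All right-hand sides in \eqref{eq:small} are at least a constant times $q^{-j-1-a(d/2-1)_+}$. On the other hand, $Qt\le Cc\,q^{-1-J\zeta-j\nu}$, and
\[
J\zeta+j\nu\ge j(\zeta+\nu)\ge j+a(d/2-1)_+ .
\]
So \eqref{eq:small} holds if $c$ is small, and we also have $t\le q^{-j}$. The resulting chain has stretch $O(1)$ and length $O(q^{\alpha dj})$. Since $a\ge\alpha j-1$ and $\beta\nu=d/2+1-\nu$, its weight is
\[
O\big(q^{1+\alpha dj}+\gamma q^{2+\nu}q^{j(\beta\nu-\alpha)}\big).
\]

(4) \emph{The masks.} Multiply the output by each $B(q^iy_{i,e})$ in turn, using the map constructed in Lemma \ref{lem:gate} with $\omega=q^{-j}$ and $\eta=q^{-i}$. This takes $O(1)$ layers, with stretch $O(1)$ and weight $O(q)$. If no mask vanishes, the result is $\gamma$ times \eqref{eq:group}. If some mask vanishes, the output of the table may be arbitrary. The corresponding layer then returns $0$, and the later layers preserve $0$.
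\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $J=\lceil4/\delta\rceil$. Let $q\ge2$ be the least integer with $Cq^{-J\nu}\le\epsilon$, where $C\ge1$ is the constant of Proposition \ref{prop:approx}. Then $\epsilon^{-1/\nu}\le q^J\lesssim\epsilon^{-1/\nu}$ and $q^{3+\nu}\lesssim\epsilon^{-\delta}$. Define $\alpha$ by $K=q^{\alpha dJ}$, so that $0\le\alpha\le1/3$. Lemma \ref{lem:chain}, applied with the factor $1/\gamma$, gives an AccNet for $h_J$ with
\[
R\lesssim q^{3+\nu}\big(q^{J(\zeta+\alpha d)}+q^{J(\beta\nu-\alpha)}\big).
\]
The second term in the parentheses is of order $\epsilon^{-\beta}K^{-1/d}$. If $\zeta=0$, the first term equals $K$. If $\zeta>0$, then $d\ge3$ and
\[
\zeta+\alpha d=\tfrac32\alpha d+1-\nu-\alpha\le\beta\nu-\alpha,
\]
so the first term is at most the second.
\end{proof}

We record one more consequence. If $K=1$ or $\nu\ge(d+4)/6$, then $\zeta=0$. Appending a multiplication by $1/\gamma\lesssim\epsilon^{-\delta}$ then gives a chain of length $O(K)$ and bounded dimensions that approximates $h$ uniformly within $\epsilon$, with
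\begin{equation}\label{eq:goodchain}
\text{stretch}\lesssim\epsilon^{-\delta},\qquad\text{weight}\lesssim\epsilon^{-\delta}\big(K+\epsilon^{-\beta}K^{-1/d}\big).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The larger of the two bounds in \eqref{eq:twobounds} is $\epsilon^{-\beta}K^{-1/d}$. For the upper bound, apply Theorem \ref{thm:upper} with $\delta/2$ and with $\max\{1,K/C\}$ in place of $K$, taking $L_0\ge C$. Then use $K\le\epsilon^{-\beta}K^{-1/d}$. Finally, $\beta d/(d+1)\le d/(3\nu)$ is equivalent to $\nu\ge(d+4)/6$.
\end{proof}

\begin{rem}[Sobolev targets]
Let $\nu$ be an integer, and let $h\in W^{\nu,2}(\R^d)$ be bounded and Lipschitz. The $L_2$ versions of the spline estimates, together with the uniform ones for smoothness $1$, give
\[
\|h-h_J\|_{L_2}\lesssim q^{-J\nu},\qquad\|c_j\|_{\ell_2}\lesssim q^{jd/2-(j-1)\nu},\qquad\|c_j\|_{\ell_\infty}\lesssim q^{1-j}.
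\]
For $\alpha=0$, step (3) is a single application of \eqref{eq:lookup} with spacing $q^{-j}$, and each coefficient occurs $O(1)$ times in the table. That layer has Lipschitz constant $O(\gamma q)$ and seminorm $O(\gamma q^{1/2+\nu}q^{j\beta\nu})$. Hence Theorem \ref{thm:upper} with $K=1$ holds for these targets, with $L_2$ error. The lower bound applies as well, because on the cube $\mathcal H^\nu$ lies in a ball of $W^{\nu,2}$ and consists of uniformly Lipschitz functions.
\end{rem}

\section{Rates at the Regularized Minimum}\label{app:learn}

We use Theorem 1 of \cite{sst}, specialized to the square loss. Let the target and all functions of a class $\mathcal F$ be bounded by $1$. Let $\mathfrak R_N$ be the largest empirical Rademacher complexity of $\mathcal F$ over samples of size $N$. Then with probability at least $1-1/N$, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:sst}
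\mathcal L(f)\le2\tilde{\mathcal L}_N(f)+C\Big(\mathfrak R_N^2\log^3N+\frac{\log N}N\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Let $\delta'>0$ be small, and let $\beta_\ell$ be the value of $\beta$ for $(d^*_{\ell-1},\nu_\ell)$. Approximate each coordinate of each $f^*_\ell$ by a chain satisfying \eqref{eq:goodchain}. At fixed depth take $K=1$. At free depth take
\[
K=\epsilon^{-(\beta_\ell)_+d^*_{\ell-1}/(d^*_{\ell-1}+1)} .
\]
In both cases $K+\epsilon^{-\beta_\ell}K^{-1/d^*_{\ell-1}}\le2\epsilon^{1-r/2}$.

Concatenate these chains, clipping to the unit cube after each factor; clipping is a $1$-Lipschitz shallow map. The $f_\ell^*$ are Lipschitz, so the total error is $O(\epsilon)$. Rescale $\epsilon$ and choose the parameter $\delta$ in \eqref{eq:goodchain} small enough. We obtain a chain that computes a function $\tilde f$ with
\begin{equation}\label{eq:comp}
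\|\tilde f-f^*\|_\infty\le\epsilon,\qquad\text{stretch}\lesssim\epsilon^{-\delta'},\qquad\text{weight}\lesssim\epsilon^{1-r/2-\delta'}.
\end{equation}
Its dimensions are bounded, and so is its length in the fixed-depth case. By Lemma \ref{lem:chain}, $\tilde f$ is computed by a network of the class with complexity at most $R_\epsilon:=C\epsilon^{1-r/2-2\delta'}$.

(1) Take $\epsilon=N^{-1/r}$ and $\lambda=\epsilon^2/R_\epsilon$. The infimum of the regularized loss is at most $2\epsilon^2$. So every near-minimizer has $\tilde{\mathcal L}_N\le4\epsilon^2$ and $R\le4R_\epsilon$. Theorem \ref{thm:cover} and Dudley's entropy integral give
\[
\mathfrak R_N\big(\mathcal F(4R_\epsilon,\infty)\big)\lesssim R_\epsilon N^{-1/2}\log^{3/2}N .
\]
Since $R_\epsilon^2/N\lesssim\epsilon^{2-4\delta'}$, inequality \eqref{eq:sst} yields $\mathcal L\lesssim\epsilon^{2-4\delta'}\log^6N$. The claim follows for small $\delta'$.

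(2) As in \cite{parkinson}, we show that the data can be interpolated at a complexity that is too small for accurate prediction. Put
\[
\epsilon=N^{-(1+6/d_{in})/r},\qquad\epsilon_1=\epsilon^{1+3\delta'/(r/2-1)} .
\]
Let $h$ be the function given by Theorem \ref{thm:lower} for accuracy $\epsilon_1$.

By a union bound over pairs, with probability at least $1/2$ the inputs are $\eta$-separated, where $\eta=cN^{-2/d_{in}}$. On this event, \eqref{eq:lookup} gives a shallow $U$ with $U(x_i)=f^*(x_i)-\tilde f(x_i)$ and
\[
[U]\lesssim\epsilon N^{1/2+3/d_{in}}=\epsilon^{1-r/2},\qquad\lip(U)\lesssim\epsilon N^{2/d_{in}}\le1 .
\]
The last inequality uses $d_{in}\ge2r$. Carry $x$ through the chain \eqref{eq:comp} and add $U(x)$ in a final layer. This gives a network of the class with zero training error and complexity $O(R_\epsilon)$. Hence for every $\lambda>0$, every near-minimizer satisfies
\begin{equation}\label{eq:budget}
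R(\hat\theta)\lesssim\epsilon^{1-r/2-2\delta'}.
\end{equation}

Suppose that $\mathcal L(\bar f_{\hat\theta})\le\epsilon_1^2$. By Fubini's theorem we can freeze the last $d_{in}-d$ coordinates so that the resulting network approximates $h$ within $\epsilon_1$ in $L_2([0,1]^d)$. Freezing coordinates increases neither $[f_1]$ nor $\lip(f_1)$, so it does not increase $R_0$. Theorem \ref{thm:lower}, in the form \eqref{eq:twobounds}, now gives for either class
\[
R(\hat\theta)\gtrsim\frac{\epsilon_1^{1-r/2}}{\log^{3/2}N}=\frac{\epsilon^{1-r/2-3\delta'}}{\log^{3/2}N}.
\]
This contradicts \eqref{eq:budget} for large $N$. Therefore $\mathcal L(\bar f_{\hat\theta})>\epsilon_1^2$, which is the claim when $\delta'$ is small.
\end{proof}

\end{document}
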